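# The exact range of the CQ-free optimality criterion for set-semidefinite problems with convex or semialgebraic index cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Kostyukova and Tchemisova used immobile indices to obtain an optimality criterion and a strong dual, both free of constraint qualifications, for $K$-semidefinite problems with a polyhedral cone $K\subset\mathbb R^p$. We determine how far these results extend. Let $K$ be a closed convex cone in a separable Hilbert space, and consider problems in finitely many variables whose constraint form is a Legendre form at the optimum. We prove that the criterion and strong duality hold for all such problems iff $K$ is locally polyhedral outside its lineality space. For every other closed convex cone, including every non-polyhedral one in $\mathbb R^p$, we construct a two-variable problem whose regularized dual has duality gap equal to one. We also show that the Legendre assumption cannot be dropped. Finally, for a closed semialgebraic cone $K=-K$, the criterion with multipliers taken along segments of $K$ holds for all problems iff $K$ is a finite union of polyhedral cones.

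**Keywords** Set-semidefinite optimization, immobile indices, optimality conditions, duality gap, Legendre form, locally polyhedral cone

**AMS 2010 subject classifications** 90C25, 90C34, 90C46, 90C48

## 1. Introduction

Many convex models require that a quadratic form, depending affinely on the decision variables, be nonnegative on a given cone $K$. Eichfelder and Jahn [5] studied such *set-semidefinite* problems in finite and infinite dimensions. The cones $K=\mathbb R^p$ and $K=\mathbb R^p_+$ give semidefinite and copositive programming. Other choices give quadratic constraints over ellipsoids, over algebraic sets, and over cones of functions.

Multiplier rules for these problems usually need a constraint qualification (CQ). Kostyukova and Tchemisova [10] removed this requirement for polyhedral cones $K\subset\mathbb R^p$. They added to the Lagrange multiplier first-order terms at the *immobile indices*, which are the indices active at every feasible point. This gave an optimality criterion [10, Theorem 1] and a regularized dual with no gap [10, Proposition 3]. They also remarked that the criterion extends to finite unions of polyhedra [10, Remark 2].

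Both the criterion and the dual make sense for a general cone $K$. Our aim is to find the cones for which they remain valid. We do so for closed convex cones in a separable Hilbert space, under the Legendre condition at the optimum, and for symmetric closed semialgebraic cones in $\mathbb R^p$. In these finite-dimensional classes, the cones named in [10] turn out to be the only ones. In infinite dimensions some non-polyhedral cones qualify, but $\ell^2_+$ and $L^2_+(0,1)$ do not.

Section 2 sets up the problem. Section 3 states the theorems and compares them with known results. Section 4 collects auxiliary properties. Convex cones are treated in section 5 and semialgebraic cones in section 6. Section 7 gives conclusions.

## 2. Problem statement and notation

Let $H$ be a real separable Hilbert space, possibly of finite dimension, with identity operator $I$. For a bounded self-adjoint operator $A$, write
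$$A[t,s]:=\langle At,s\rangle,\qquad A[t]:=A[t,t].$$
We often specify an operator by its quadratic form. A *cone* is a nonempty set stable under multiplication by nonnegative numbers. It need not be convex. Its dual is $C^*:=\{m\in H:\langle m,t\rangle\ge0\ \ \forall t\in C\}$.

Given a weakly closed cone $K\subset H$, consider the problem
$$\text{minimize } c(x),\quad\text{subject to } x\in\mathbb R^n,\ \ \mathcal A(x)[t]\ge0\ \ \forall t\in K. \tag{1}$$
Here $c$ is convex and differentiable, $\mathcal A(x):=A_0+\sum_{k=1}^n x_kA_k$, and the operators $A_k$ are bounded and self-adjoint. Denote the feasible set by $X$.

### 2.1. Immobile indices and the regularized dual

Set
$$T:=\{t\in K:\|t\|=1\},\qquad T_{im}:=\{t\in T:\mathcal A(x)[t]=0\ \ \forall x\in X\}.$$
For $t\in K$, let $K(t)$ be the cone of vectors $\lambda$ such that the segment $[t,\lambda]$ lies in $K$. If $K$ is convex, then $K(t)=K$. Letting $\theta\downarrow0$ in $\mathcal A(x)[t+\theta\lambda]\ge0$ gives
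$$\mathcal A(x)[t,\lambda]\ge0\qquad\forall x\in X,\ t\in T_{im},\ \lambda\in K(t). \tag{2}$$

Let $\mathcal W$ be the set of functionals given by finite sums
$$W(A)=\sum_i A[\tau_i]+\sum_j A[t_j,\lambda_j],\qquad \tau_i\in K,\ \ t_j\in T_{im},\ \ \lambda_j\in K(t_j). \tag{3}$$
The *criterion* at $x^0\in X$ asks for $W\in\mathcal W$ such that
$$W(A_k)=\frac{\partial c(x^0)}{\partial x_k},\ \ k=1,\dots,n;\qquad W(\mathcal A(x^0))=0. \tag{4}$$
For a linear cost $c^\top x$, the *regularized dual* is
$$\text{maximize } -W(A_0),\quad\text{subject to } W(A_k)=c_k,\ k=1,\dots,n;\ \ W\in\mathcal W. \tag{5}$$

By (2), $W(\mathcal A(x))\ge0$ for $x\in X$. Hence (4) is always sufficient for optimality, and weak duality holds. For a linear cost, a functional satisfying (4) solves (5) with zero gap.

If $K\subset\mathbb R^p$ is polyhedral, then $\mathcal W$ is the set of matrices $U+V$ used in [10, Theorem 2]. Indeed, every immobile index is a nonnegative combination of the vertices used there.

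### 2.2. Legendre operators and locally polyhedral cones

A self-adjoint operator is *Legendre* if it is the sum of a coercive operator and a compact one (see [2, 7]). Legendre operators form an open set. The form of such an operator is weakly sequentially lower semicontinuous. Moreover, $t_k\rightharpoonup t$ and $A[t_k]\to A[t]$ together imply $t_k\to t$ in norm.

An optimal solution $x^0$ of (1) is called a *Legendre solution* if $\mathcal A(x^0)$ is Legendre. In finite dimensions, every optimal solution is a Legendre solution.

A cone is *polyhedral* if it is the intersection of a closed subspace with finitely many closed homogeneous half-spaces. Equivalently, it is the sum of a closed subspace and a finitely generated cone.

For a closed convex cone $K$ and $t\in K$, set
$$R(t):=K+\mathbb Rt=\bigcup_{k\ge1}k(K-t). \tag{6}$$
The closure of $R(t)$ is the tangent cone to $K$ at $t$, and (2) remains valid for $\lambda\in\operatorname{cl}R(t)$. We call $K$ *locally polyhedral* if $R(t)$ is polyhedral for every $t\in K\setminus(-K)$. By Lemma 2 below, this means that $K$ coincides with a polyhedral cone near each such point. In finite dimensions it means that $K$ is polyhedral.

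## 3. The range of the CQ-free optimality criterion

**Theorem 1**
For a closed convex cone $K$ in a separable Hilbert space, the following statements are equivalent.

- (a) $K$ is locally polyhedral.
- (b) Every Legendre solution of every problem (1) satisfies the criterion (4).
- (c) Statement (b) holds when the multipliers $\lambda_j$ in (3) may range over the tangent cones $\operatorname{cl}R(t_j)$.
- (d) For every problem (1) with a linear cost and a Legendre solution, the optimal values of (1) and (5) coincide.

If (a) fails, then there is a problem (1) with $n=2$, a linear cost, a single normalized immobile index, and an optimal solution $x^0$ with $\operatorname{rank}(\mathcal A(x^0)-I)\le2$, such that (5) has an optimal solution and the duality gap equals $1$.

The next theorem shows that, for locally polyhedral cones with dense span, no weaker assumption on the operator $\mathcal A(x^0)$ alone can replace the Legendre property.

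**Theorem 2**
Let $K$ be a locally polyhedral closed convex cone whose span is dense in $H$. Let $A_0$ be any bounded self-adjoint operator that is nonnegative on $K$ and is not Legendre. Then there is a problem (1) with this $A_0$, with $n=2$ and a linear cost, for which $x^0=0$ is optimal and the criterion (4) fails.

For non-convex cones it is natural to assume $K=-K$, since replacing $K$ by $K\cup(-K)$ does not change (1).

**Theorem 3**
Let $K=-K\subset\mathbb R^p$ be a closed semialgebraic cone. The criterion (4), with multipliers $\lambda_j\in K(t_j)$, holds at every optimal solution of every problem (1) iff $K$ is a finite union of polyhedral cones. Otherwise it fails for a problem with $n=1$ and a linear cost.

**Example 1**
Let $K=\{t\in\mathbb R^3:t_2^2\le t_1t_3,\ t_1\ge0,\ t_3\ge0\}$. Minimize $x_2$ subject to
$$(t_1t_3-t_2^2)+x_1t_3^2+x_2t_1t_3\ge0\quad\forall t\in K.$$
At $t=(1,s,s^2)$ the left side is $x_1s^4+x_2s^2$. Thus $X=\mathbb R^2_+$, the optimal value is $0$, and $T_{im}=\{e\}$ with $e=(1,0,0)$. The dual constraint $W(A_1)=0$ forces $\tau_i\in\mathbb R_+e$. Since $A_0e=A_2e$, every dual feasible $W$ has $W(A_0)=W(A_2)=1$. The dual value is $-1$.

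**Example 2**
For positive numbers $r_i$, homogenizing a box in $\ell^2$ gives the cone
$$K=\{(s,u)\in\mathbb R\times\ell^2:\ |u_i|\le r_is\ \ \forall i\}.$$
It is infinite-dimensional and contains no line, so it is not polyhedral.

If $\inf r_i>0$, then all but finitely many of the inequalities hold throughout a neighbourhood of any given nonzero point of $K$. Hence $K$ satisfies (a)–(d), and so do its intersections with closed subspaces.

If $\inf r_i=0$, then $K$ has dense span and empty interior, and Lemma 6 below produces a gap. The same argument applies to $\ell^2_+$ and $L^2_+(0,1)$.

**Remark 1**
The dual (49) in [10] uses the closure of $\mathcal W$. This does not remove the gap in Theorem 1 when $H=\mathbb R^p$. In our constructions $T_{im}=\{e\}$ and $-e\notin K$. Thus $\mathcal W$ is the sum of the closed convex cones $\operatorname{conv}\{\tau\tau^\top:\tau\in K\}$ and $\{e\lambda^\top+\lambda e^\top:\lambda\in K\}$. A matrix of the second cone is negative semidefinite only if $\lambda\in-\mathbb R_+e$, which forces $\lambda=0$. Therefore the sum is closed [17, Corollary 9.1.3].

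Let us compare these theorems with known results. The implication (a)$\Rightarrow$(b) for $H=\mathbb R^p$ is due to [10], and the sufficiency in Theorem 3 was announced there. The copositive case is studied in [11, 12, 13], and a related description of feasible directions of the copositive cone is given in [4]. All these papers concern polyhedral index cones in $\mathbb R^p$.

In infinite dimensions, the multiplier rule of [5] is non-degenerate under the Kurcyusz–Robinson–Zowe condition. General CQ-free conditions use minimal faces [3, 16] or limits of multipliers [8], rather than the finite sums (3). We know of no earlier converse to the results of [10], and of no Hilbert space version.

Mirkil [15] and Klee [9] characterized finite-dimensional polyhedral cones by their projections and sections. Applied to the cone of $K$-semidefinite matrices, their results concern the ordinary Lagrangian dual, which can fail even for polyhedral $K$. We use one fact of this type in Step 3 of Lemma 4, together with a category argument of Lindenstrauss and Phelps [14]. Notions of polyhedrality in Banach spaces, including local ones, are compared in [6].

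## 4. Auxiliary properties

### 4.1. The properties of the index cone

**Lemma 1**
Let $K$ be a weakly closed cone, let $A$ be Legendre, and suppose that $\mu:=\inf_{t\in T}A[t]\le0$. Then every minimizing sequence in $T$ has a norm convergent subsequence.

*Proof.* The operator $B=A-\mu I$ is Legendre and nonnegative on $K$. Pass to a subsequence $t_k\rightharpoonup t\in K$. Then $0\le B[t]\le\lim B[t_k]=0$, so $t_k\to t$. □

We will use the following consequence of Carathéodory's theorem. In a cone with finitely many fixed generators, every element $r$ is a nonnegative combination of the generators with coefficients $O(\|r\|)$.

**Lemma 2**
Let $K$ be a closed convex cone and $t\in K$. Then $R(t)$ is polyhedral iff $K$ coincides near $t$ with a polyhedral cone, and in this case $K$ coincides with $R(t)$ near $t$. A finite-dimensional locally polyhedral cone is polyhedral.

*Proof.* If $K$ coincides near $t$ with a polyhedral cone $P$, then $R(t)=P+\mathbb Rt$ is polyhedral.

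Conversely, let $R(t)=L+\operatorname{cone}\{d_1,\dots,d_q\}$, where $L$ is a closed subspace and $d_i\perp L$. By (6), we may scale the $d_i$ so that $d_i\in K-t$. The closed symmetric convex set $L\cap(K-t)\cap(t-K)$ is absorbing in $L$. By Baire's theorem it contains a ball of $L$ centred at $0$. By convexity, $K-t$ contains all sufficiently small elements of $R(t)$. Hence $K$ and $R(t)$ coincide near $t$.

For the last statement, we may factor out $K\cap(-K)$ and assume that $K$ is pointed. Each point of the compact set $T$ then has a neighbourhood containing only finitely many unit generators of extreme rays. So $K$ has finitely many extreme rays. □

The next lemma is the argument of [14].

**Lemma 3**
Let $B$ be a bounded closed convex subset of a Hilbert space, with $0\in\operatorname{int}B$. If the boundary of $B$ is covered by countably many closed affine hyperplanes $Y_i$, then the space is finite-dimensional.

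*Proof.* The weakly compact set $B$ is the union of the weakly closed sets $B\cap Y_i$ and $(1-1/k)B$, $k\ge2$. By Baire's theorem, one of them contains a nonempty set $B\cap V$ with $V$ weakly open. The set $B\cap V$ contains a ball, so it lies in no hyperplane. Hence $B\cap V\subset\operatorname{int}B$. In infinite dimensions, however, $V$ contains a line through a point of $B$, and this line meets the boundary of $B$. □

**Lemma 4**
Let $K$ be a closed convex cone, $e\in K$, $R:=R(e)$, and $N:=R^*=K^*\cap e^\perp$. Suppose that

- (A) for each $m\in K^*$, the face $F_m:=K\cap m^\perp$ has nonempty interior in its closed span;
- (B) for each $m\in N$, we have $(R\cap m^\perp)^*=N+\mathbb Rm$.

Then $R$ is polyhedral.

*Proof.* Replacing $H$ by the closed span of $K$ preserves both hypotheses. By (A) with $m=0$, the cone $K$ then has an interior point $t_0$. If $N\ne\{0\}$, the set
$$D:=\{m\in N:\langle m,t_0\rangle=1\}$$
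is a bounded closed convex base of $N$. If $N=\{0\}$, go directly to Step 4. Notice that $R\cap m^\perp=F_m+\mathbb Re$ and $e\in F_m$ for $m\in N$.

*Step 1. The set $D$ has at most countably many extreme points.* Let $m$ be one of them. The largest subspace in $N+\mathbb Rm$ is $\mathbb Rm$, and the largest subspace in $(R\cap m^\perp)^*$ is $F_m^\perp$. By (B), the closed span of $F_m$ is therefore $m^\perp$. By (A), $F_m$ has a nonempty interior $G_m$ in this hyperplane.

A point of $G_m$ lies on no other supporting hyperplane of $K$. Also, a line parallel to $t_0$ meets the boundary of $K$ at most once. Hence the nonempty open sets $G_m+\mathbb Rt_0$ are pairwise disjoint. Since $H$ is separable, there are at most countably many of them.

*Step 2. The cone $N$ is finite-dimensional.* Take a sequence $(m_i)$ dense in $D$ and put $m=\sum 2^{-i}m_i$. The cone $N+\mathbb Rm$ contains every $\pm m_i$ and is closed by (B). It therefore equals the closed span of $N$. By (6) and Baire's theorem, $N$ has nonempty interior in that span. So $D$ has nonempty interior in its closed affine hull.

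Take an interior point of $D$ as the origin of this hull. The polar of $D$ is bounded and has the origin in its interior. By the Krein–Milman theorem, its boundary is covered by the hyperplanes $\langle m,\cdot\rangle=1$, where $m$ ranges over the extreme points of $D$. Step 1 and Lemma 3 show that $D$ is finite-dimensional.

*Step 3. The cone $N$ is polyhedral.* We use only that $N$ is finite-dimensional and that $N+\mathbb Rm$ is closed for all $m\in N$. Argue by induction on $\dim N-\dim(N\cap-N)$, the case of a subspace being trivial.

For $m\in N\setminus(-N)$, the cone $N+\mathbb Rm$ has a larger lineality space. It inherits the closedness property, because
$$N+\mathbb Rm+\mathbb Rm'=N+\mathbb R(m+m')\quad\text{for } m'\in N.$$
It is therefore polyhedral. Thus $N$ is locally polyhedral, and Lemma 2 applies.

*Step 4. The cone $R$ is closed.* The cone $\bar R:=\operatorname{cl}R=N^*$ is polyhedral, with lineality space $L=N^\perp$. Taking duals in (B), we see that $R\cap m^\perp$ is dense in $\bar R\cap m^\perp$ for each $m\in N$.

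For $m$ in the relative interior of $N$, we have $\bar R\cap m^\perp=L$. The convex set $R\cap m^\perp$ is dense in $L$ and has nonempty interior in $L$ by (A). So it equals $L$, and $L\subset R$.

Let $d$ generate an extreme ray of the pointed finite-dimensional polyhedral cone $\bar R\cap L^\perp$. For some $m\in N$ we have $\bar R\cap m^\perp=L+\mathbb R_+d$. By density, $R$ contains a vector $l+\alpha d$ with $l\in L$ and $\alpha>0$. Hence $d\in R$. It follows that $R=\bar R$. □

### 4.2. The properties of the feasible set

In this subsection, $K$ is either a locally polyhedral closed convex cone or a finite union of polyhedral cones. We localize the argument of [10, Lemma 4].

**Lemma 5**
Each $e\in T_{im}$ has an open neighbourhood $O(e)$ and a finite set $\Pi(e)$ of pairs $(t,\lambda)$, with $t\in T_{im}$ and $\lambda\in K(t)$, such that for every $s\in K\cap O(e)$:

- (i) $\langle e,s\rangle>0$, and $s+\theta e\in K$ for small $|\theta|$;
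- (ii) if $x\in\mathbb R^n$ satisfies $\mathcal A(x)[t,\lambda]\ge0$ for all $(t,\lambda)\in\Pi(e)$, then $\mathcal A(x)[e,s]\ge0$.

*Proof.* Put $\Phi(\lambda):=(A_k[e,\lambda])_{k=0}^n\in\mathbb R^{n+1}$. In each case below, take $O(e)$ small enough that $\langle e,s\rangle>0$ on it.

Suppose first that $K$ is a finite union of polyhedral cones $P_i$. Choose $O(e)$ disjoint from those $P_i$ that do not contain $e$. For the remaining $P_i$, require that the defining inequalities which are strict at $e$ stay strict on $O(e)$. Then (i) holds. For each $P_i\ni e$, choose finitely many $\lambda\in P_i$ whose images generate the cone $\Phi(P_i)$. The pairs $(e,\lambda)$ give (ii).

Suppose next that $K$ is locally polyhedral and $-e\notin K$. Then (i) follows from Lemma 2. Choose $d_1,\dots,d_q\in K-e$ whose images generate $\Phi(R(e))$. For $s\in K$ close to $e$, we have $\Phi(s-e)=\sum\alpha_i\Phi(d_i)$ with $\alpha_i\ge0$ and $\sum\alpha_i\le1$. Hence
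$$\Phi(s)=\Big(1-\sum\alpha_i\Big)\Phi(e)+\sum\alpha_i\Phi(e+d_i),$$
and the pairs $(e,e)$ and $(e,e+d_i)$ give (ii).

Finally, suppose that $K$ is convex and $-e\in K$. Then (i) is immediate, and $-e\in T_{im}$. Choose finitely many $\lambda_i\in K$ whose images span the linear hull of $\Phi(K)$. The inequalities for the pairs $(\pm e,\lambda_i)$ force $\mathcal A(x)[e,s]=0$ for all $s\in K$. □

**Proposition 1**
Let $K$ be a locally polyhedral closed convex cone or a finite union of polyhedral cones. Then every Legendre solution $x^0$ of (1) satisfies (4).

*Proof.* Let $B^0$ be an open ball about $x^0$ on which $\mathcal A(x)$ is Legendre. Choose $\bar x\in B^0$ in the relative interior of $X$. An affine function that is nonnegative on $X$ and vanishes at $\bar x$ vanishes on $X$. Therefore $T_{im}=\{t\in T:\mathcal A(\bar x)[t]=0\}$, and this set is compact by Lemma 1.

Cover $T_{im}$ by finitely many sets $O(e)$. Let $O$ be their union and $\Pi$ the union of the corresponding sets $\Pi(e)$. Define
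$$\mathcal X:=\{x:\mathcal A(x)[t,\lambda]\ge0\ \ \forall(t,\lambda)\in\Pi\},\qquad \psi(x):=\inf_{t\in T\setminus O}\mathcal A(x)[t],$$
with $\psi\equiv1$ if $T\subset O$. The polyhedron $\mathcal X$ contains $X$ by (2). The function $\psi$ is finite and concave, and $\psi(\bar x)>0$ by Lemma 1.

We claim that every $x\in B^0\cap\mathcal X$ with $\psi(x)\ge0$ is feasible. Otherwise, by Lemma 1, $\mathcal A(x)[\cdot]$ attains a negative minimum $\mu$ on $T$ at a point $s$. This point lies in one of the chosen sets $O(e)$. By (i), the function
$$\theta\mapsto\mathcal A(x)[s+\theta e]-\mu\|s+\theta e\|^2$$
has a local minimum at $0$. Thus $\mathcal A(x)[e,s]=\mu\langle e,s\rangle<0$, contrary to (ii).

Consequently $x^0$ minimizes $c$ over $\{x\in\mathcal X:\psi(x)\ge0\}$ locally, and hence globally. The only non-affine constraint is strict at $\bar x\in\mathcal X$. The Kuhn–Tucker theorem [17, Theorems 28.2 and 28.3] gives
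$$\nabla c(x^0)=\sum_{(t,\lambda)\in\Pi}\alpha_{t\lambda}\,(A_k[t,\lambda])_{k=1}^n+\beta\xi. \tag{7}$$
Here $\xi$ is a supergradient of $\psi$ at $x^0$, the coefficients are nonnegative, and $\alpha_{t\lambda}\mathcal A(x^0)[t,\lambda]=\beta\psi(x^0)=0$. If $\beta=0$, this is (4).

Let $\beta>0$, so that $\psi(x^0)=0$. By Lemma 1, the set $Z:=\{t\in T\setminus O:\mathcal A(x^0)[t]=0\}$ is nonempty and compact. For $h\in\mathbb R^n$ and $\theta>0$, choose $t_\theta\in T\setminus O$ with
$$\mathcal A(x^0+\theta h)[t_\theta]\le\psi(x^0+\theta h)+\theta^2\le\theta\,\xi^\top h+\theta^2.$$
Since $\mathcal A(x^0)[t_\theta]\ge0$, we get $\sum h_kA_k[t_\theta]\le\xi^\top h+\theta$, and $\mathcal A(x^0)[t_\theta]\to0$ as $\theta\downarrow0$. Lemma 1 yields $t\in Z$ with $\sum h_kA_k[t]\le\xi^\top h$.

As $h$ is arbitrary, separation shows that $\xi\in\operatorname{conv}\{(A_k[t])_{k=1}^n:t\in Z\}$. Substituting this into (7) and absorbing the coefficients into $\tau_i$ and $\lambda_j$, we obtain (4). □

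## 5. The proofs of Theorems 1 and 2

Throughout this section, $K$ is a closed convex cone.

### 5.1. Two constructions of a duality gap

We show that a violation of either hypothesis of Lemma 4 produces a gap. As in the familiar semidefinite examples, there are two variables. The cost is $x_2$, the optimal solution is $x^0=(1,0)$, and the dual constraints are $W(A_1)=0$ and $W(A_2)=1$.

**Lemma 6**
If condition (A) fails, then a problem as in the last statement of Theorem 1 exists. Its gap persists even if arbitrary multipliers $\lambda_j\in H$ are allowed.

*Proof.* Let $F=F_m$ have empty interior in its closed span $L$. Then $L$ is infinite-dimensional. Take a sequence $(f_i)$ dense in $\{f\in F:\|f\|\le1\}$, and put $e=\sum2^{-i}f_i$ and $R=R(e)$. Every $\pm f_i$ belongs to $R$, so $L\subset\operatorname{cl}R$.

On the other hand, $R\cap L=\bigcup_k k(F-e)$ is meagre in $L$. Hence there is $w\in L$ with $w\notin R\cup(-R)$. In particular $R$ is not closed, so $-e\notin K$. Normalize $e$.

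The subspace $R\cap(-R)$ contains $e$ and all the $f_i$, so it contains a unit vector $v\perp e$. Adding elements of this subspace to $w$ and rescaling, we may assume that $e,v,w$ are orthonormal. Define
$$A_0[t]=\langle v,t\rangle^2,\qquad A_1[t]=\operatorname{dist}(t,\operatorname{span}\{e,v,w\})^2,\qquad A_2[t]=\langle v,t\rangle^2+\langle w,t\rangle^2.$$

All three operators annihilate $e$. For feasible $x$, the form $\mathcal A(x)$ is therefore nonnegative on $\operatorname{cl}R$, and evaluating it at $w$ gives $x_2\ge0$. Every $x\ge0$ is feasible. Hence $x^0=(1,0)$ is optimal with value $0$, and $\mathcal A(x^0)-I$ has rank two. The feasible point $(1,1)$ shows that $T_{im}=\{e\}$.

In the dual, all terms $A_k[e,\lambda_j]$ vanish. The constraint $W(A_1)=0$ forces $\tau_i\in K\cap\operatorname{span}\{e,v,w\}$. Then $\langle w,\tau_i\rangle=0$, since otherwise $w$ or $-w$ would belong to $R$. Thus $W(A_0)=W(A_2)=1$ for every feasible $W$. The single vector $\tau=v+ke$, which lies in $K$ for large $k$, gives a feasible $W$. The dual value is $-1$. □

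**Lemma 7**
If condition (B) fails for some $e\in T$ with $-e\notin K$, then a problem as in the last statement of Theorem 1 exists. Its gap persists if multipliers $\lambda_j\in R(e)$ are allowed.

*Proof.* The inclusion $N+\mathbb Rm\subset(R\cap m^\perp)^*$ always holds. So there are
$$m\in N,\qquad b\in(R\cap m^\perp)^*\setminus(N+\mathbb Rm).$$
Here $b\perp e$. Also $m$ does not vanish identically on $K$, since otherwise $(R\cap m^\perp)^*=N$.

Write $t=\sigma e+u$ with $u\perp e$, and put $y=\langle m,t\rangle$. On $K$ we have $0\le y\le\|m\|\|u\|$. Since $-e\notin K$, we also have $\sigma\ge-C\|u\|$ on $K$ for some $C>0$. Scale $m$ so that $\|m\|\le1/(2C)$. Then
$$Q[t]:=\|u\|^2+\sigma y\ge\tfrac12\|u\|^2\qquad\forall t\in K.$$
Define
$$\nu:=\inf\{Q[t]/y^2:\ t\in T,\ y>0\},\qquad A_1[t]:=Q[t]-\nu y^2.$$
The operator $A_1$ is Legendre and nonnegative on $K$. Its only zero in $T$ with $y=0$ is $e$. This zero is isolated in $T$, because $A_1[t]=\|u\|^2+y(\sigma-\nu y)\ge\|u\|^2$ for $t\in T$ near $e$. By Lemma 1, the set
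$$Z:=\{t\in T:A_1[t]=0\}\setminus\{e\}$$
is compact, and $y>0$ on $Z$.

The set $Z$ is also nonempty. Indeed, $A_1[t]\to0$ along a minimizing sequence for $\nu$, so a subsequence converges to a zero of $A_1$. This zero is not $e$, since $Q[t]/y^2\ge\sigma/y\to\infty$ as $t\to e$ with $y>0$.

Choose $\rho$ so large that $A_2[t]:=\rho y^2-\sigma\langle b,t\rangle$ is positive on $Z$. Then choose $\kappa>0$ so that $A_0[t]:=\kappa y^2$ satisfies
$$\min_{t\in Z}A_0[t]/A_2[t]=1. \tag{8}$$
We have
$$A_0e=0,\qquad A_1e=m/2,\qquad A_2e=-b/2.$$
In particular $A_k[e]=0$ for all $k$. The point $x^0=(1,0)$ is feasible, and $e$ is the only zero of $\mathcal A(x^0)$ in $T$. Hence $T_{im}=\{e\}$. The range of $\mathcal A(x^0)-I$ lies in $\operatorname{span}\{e,m\}$.

For any feasible $x$, relation (2) gives $x_1m-x_2b\in N$. Since $b\notin N+\mathbb Rm$, this excludes $x_2<0$. So $x^0$ is optimal with value $0$.

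Let $W$ be dual feasible, with $\lambda_j\in R$. All terms of $W(A_1)$ are nonnegative, so they vanish. Thus $\tau_i\in\mathbb R_+(Z\cup\{e\})$ and $\lambda_j\in R\cap m^\perp$. The latter inclusion gives $A_2[e,\lambda_j]=-\langle b,\lambda_j\rangle/2\le0$. By (8),
$$W(A_0)=\sum_iA_0[\tau_i]\ge\sum_iA_2[\tau_i]\ge W(A_2)=1.$$
Equality is attained by a single vector $\tau$, namely a suitable multiple of a minimizer in (8). The dual value is $-1$. □

### 5.2. The proof of Theorem 1

Proposition 1 gives (a)$\Rightarrow$(b). The implications (b)$\Rightarrow$(c) and (b)$\Rightarrow$(d) are immediate.

If (a) fails, then by Lemma 4 either (A) fails, or (B) fails for some $e\in T\setminus(-K)$. Lemmas 6 and 7 give the last statement of the theorem, and hence (d)$\Rightarrow$(a).

It remains to prove (c)$\Rightarrow$(a). Assume (c). By Lemma 6, condition (A) holds. Fix $e\in T\setminus(-K)$. It suffices to show that $R=R(e)$ is closed, for then Lemma 7 yields (B), and Lemma 4 applies.

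Suppose that $w\in\operatorname{cl}R\setminus R$. We may take $w\perp e$ and $\|w\|=1$. By (A), $R$ has nonempty interior in the closed span of $K$. It is not dense in that span, since it would then equal it and be closed. So there are $m\in R^*$ and $r\in K$ with $\langle m,r\rangle>0$.

Consider the problem of minimizing $x\in\mathbb R$ with
$$A_0[t]=\operatorname{dist}(t,\operatorname{span}\{e,w\})^2,\qquad A_1[t]=\langle m,t\rangle\langle w,t\rangle.$$
Both operators annihilate $e$, so feasibility implies nonnegativity on $\operatorname{cl}R$. For $x<0$ and small $\theta>0$,
$$\mathcal A(x)[w+\theta r]=\theta^2A_0[r]+x\big(\langle m,w\rangle+\theta\langle m,r\rangle\big)\big(1+\theta\langle w,r\rangle\big)<0,$$
because $\langle m,w\rangle\ge0$. Thus $x^0=0$ is a Legendre solution.

Every zero of $A_0$ in $K$ has the form $t=\alpha e+\beta w$, and $\beta\le0$ since $w\notin R$. Then $0\le\langle m,t\rangle=\beta\langle m,w\rangle\le0$, so $\langle m,t\rangle=0$. Consequently
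$$A_0t=0,\qquad A_1[t]=0,\qquad A_1[t,\lambda]=\tfrac12\beta\langle m,\lambda\rangle\le0\quad\forall\lambda\in\operatorname{cl}R(t).$$
All immobile indices are such zeros. If $W(A_0)=0$, so are all the $\tau_i$. Therefore $W(A_0)=0$ implies $W(A_1)\le0$, whereas (c) requires $W(A_1)=1$. This contradiction completes the proof. □

### 5.3. The proof of Theorem 2

Either $K=H$, or $K$ coincides near some point with a polyhedral cone of dense span. In both cases $K$ has an interior point $t_0$.

By Lemma 2, near each point of $K\setminus(-K)$ the boundary of $K$ lies in finitely many supporting hyperplanes. Every supporting hyperplane contains $K\cap(-K)$. By separability, countably many supporting hyperplanes cover the boundary of $K$, and none of them contains $t_0$. Lemma 3 now shows that $\{u\in S:t_0+u\in K\}$ is unbounded for every infinite-dimensional closed subspace $S$.

Since $A_0$ is not Legendre, its spectral subspace $S_k$ for the interval $(-\infty,1/k]$ is infinite-dimensional for each $k$. We can therefore choose, inductively, orthonormal vectors $u_k\in S_k$ with $t_0+ku_k\in K$. The vectors $t_k:=u_k+t_0/k\in K$ satisfy
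$$t_k\rightharpoonup0,\qquad\|t_k\|\to1,\qquad A_0[t_k]\to0.$$

Let $A_1$ be compact with $A_1[t]>0$ for $t\ne0$. Let $A_2=I$ and $c(x)=x_2$. For feasible $x$ we have $0\le\mathcal A(x)[t_k]\to x_2$, so $x^0=0$ is optimal. The feasible point $(0,1)$ shows that $T_{im}=\emptyset$. Hence $W(A_1)=0$ forces $W=0$, which is incompatible with $W(A_2)=1$. □

## 6. Semialgebraic index cones: the proof of Theorem 3

*Sufficiency* follows from Proposition 1.

*Necessity.* Assume that (4) holds at every optimal solution of every problem with $n=1$ and a linear cost. Put $d=p-1$ and
$$M:=\{z\in\mathbb R^d:(1,z)\in K\}.$$
We will show that $M$ is a finite union of polyhedra. The next two lemmas are proved under this assumption.

**Lemma 8**
Let $a\in M$, and let $f_0,f_1$ be polynomials of degree at most two that vanish at $a$. Suppose that $f_0$ has a positive definite Hessian, that $f_0>0$ on $M\setminus\{a\}$, and that $f_1/f_0$ is unbounded above on $M\setminus\{a\}$. Then there is $h$ such that
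$$[a,a+h]\subset M,\qquad f_0'(a)h=0,\qquad f_1'(a)h>0.$$

*Proof.* Let $A_0,A_1$ be the quadratic forms that homogenize $f_0,f_1$, and let $e=(1,a)$. Since $K=-K$, the form $A_0$ is positive on $K\setminus\mathbb Re$. The point $x=0$ is feasible and no $x<0$ is, so $0$ minimizes $x$.

By (4), there is $W\in\mathcal W$ with $W(A_0)=0$ and $W(A_1)=1$. All terms of $W(A_0)$ vanish, and all $\tau_i$ and $t_j$ lie in $\mathbb Re$. Using symmetry, we obtain $\lambda\in K(e)$ with $A_0[e,\lambda]=0<A_1[e,\lambda]$.

For small $\theta>0$, write $e+\theta\lambda=\sigma(1,a+h)$ with $\sigma>0$. Then $[a,a+h]\subset M$, and $2\theta A_i[e,\lambda]=\sigma f_i'(a)h$ for $i=0,1$. □

**Lemma 9**
Let $S\subset M$ be a connected smooth submanifold of $\mathbb R^d$. Suppose that near each point of $S$ one of the following holds:

- (α) $M$ coincides with $S$;
- (β) $S$ is a hypersurface of an affine subspace $E$, and $M$ coincides with one closed side of $S$ in $E$.

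Then $S$ is an open subset of an affine subspace.

*Proof.* It suffices to show that the second fundamental form of $S$ vanishes at each $a\in S$. Take $a$ as the origin. We first exclude the following situation.

> (∗) In some linear coordinates $(\xi,v,y)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$, the set $M$ lies locally in $\{y\le g(\xi,v)\}$, where $g$ is smooth, $g(0)=0$, $g'(0)=0$, and $g_{\xi\xi}(0)>0$. Moreover, $M$ contains a smooth curve $\gamma$ on the graph of $g$ with $\gamma(0)=0$ and $\gamma'(0)=(1,0,0)$.

Suppose that (∗) holds. Scale $y$ so that $g(\xi,0)=\xi^2+\beta\xi^3+O(\xi^4)$, and let $g_2$ be the quadratic Taylor polynomial of $g$. Set
$$f_0=g_2(\xi,v)+\beta\xi y-y+C(y^2+|v|^2),\qquad f_1=\xi y.$$
With $\eta:=g-y$ and $r:=g_2-g+\beta\xi g$, we have
$$f_0=\eta(1-\beta\xi)+r+C(y^2+|v|^2).$$

The Taylor expansion of $r$ has no terms of degree below three and no $\xi^3$ term. Hence $r=O(\xi^4+|v|^2)$. From $g=\xi^2+O(|\xi|^3+|v|)$ we get $\xi^2=O(|y|+|\eta|+|v|)$. Thus, near the origin,
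$$|r|\le C_1(y^2+\eta^2+|v|^2).$$
On $M$ we have $\eta\ge0$ locally. So there is a neighbourhood $U$ of the origin, independent of $C$, such that for $C\ge C_1+1$,
$$f_0\ge\eta/2+y^2+|v|^2>0\quad\text{on }(M\cap U)\setminus\{0\}.$$

The quadratic part of $f_0$ is at least $\xi^2/2+(C-C_2)(y^2+|v|^2)$, with $C_2$ independent of $C$. For large $C$, it is positive definite and $\{f_0\le0\}\subset U$. Then $f_0>0$ on all of $M\setminus\{0\}$.

Along $\gamma(s)$ we have $\eta=0$, $\xi=s+O(s^2)$, $v=O(s^2)$, and $y=s^2+O(s^3)$. Therefore $f_0=O(s^4)$, while $f_1=s^3+O(s^4)$. Lemma 8 applies, but $f_1'(0)=0$. This contradiction excludes (∗).

In case (α), write $S$ locally as the graph of a map $G$ over its tangent space. If $G''(0)\ne0$, then after a sign change some component $g$ of $G$ has a positive second derivative in some direction. Take $\xi$ along this direction, let $y$ be the corresponding normal coordinate, and let $v$ collect the other coordinates. This gives (∗). Hence $G''(0)=0$.

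In case (β), choose coordinates $(u,y,z)$ in which $M$ is locally $\{z=0,\ y\le g(u)\}$, with $g(0)=0$ and $g'(0)=0$. Since (∗) is excluded, $g''(0)$ is negative semidefinite. Suppose that it is nonzero. Let $f_1$ be a nonzero linear function of $u$ that vanishes on $\ker g''(0)$, and let
$$f_0=-y+C(|u|^2+y^2+|z|^2).$$
For large $C$, the set $\{f_0\le0\}$ is a small ball that meets $M$ only at the origin. Along $(su,g(su),0)$ with $f_1(u)>0$, the ratio $f_1/f_0$ tends to $+\infty$ as $s\downarrow0$.

Lemma 8 gives $h=(\bar u,0,0)$ with $f_1(\bar u)>0$ and $g(s\bar u)\ge0$ for small $s>0$. The last inequality forces $\bar u\in\ker g''(0)$, so $f_1(\bar u)=0$. This contradiction proves that $g''(0)=0$. □

We now complete the proof of Theorem 3. A semialgebraic set has a finite partition into connected smooth semialgebraic manifolds, called strata, such that a stratum meeting the closure of another lies in that closure and has smaller dimension [1, Section 9.1]. Fix such a partition of $M$.

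Call a stratum *maximal* if it lies in the closure of no other. Near each point of a maximal stratum, $M$ coincides with that stratum. By Lemma 9, each maximal stratum is open in its affine hull.

For each affine subspace $E$ arising as such a hull, let $\Omega_E$ be the closure of the union of the maximal strata with hull $E$. Then $M=\bigcup_E\Omega_E$, and $\Omega_E$ is the closure of its interior in $E$. We prove that $\Omega_E$ is a finite union of polyhedra by descending induction on $k=\dim E$. There is nothing to prove if $k=0$.

Write $\Omega=\Omega_E$. Let $Y$ be the union of the sets $\Omega_{E'}$ with $\dim E'>k$ and of the hulls $E'\ne E$ with $\dim E'\le k$. By induction, $Y$ is a finite union of polyhedra $Y_i$. Moreover, $M\setminus Y=\Omega\setminus Y$.

If $Y_i\cap E$ has empty interior in $E$, it lies in a hyperplane of $E$. Otherwise $Y_i$ is part of some $\Omega_{E'}$ with $E'\neq E$, so it misses the maximal strata with hull $E$. In that case $\Omega$ can meet $Y_i\cap E$ only in its boundary in $E$. Thus $\Omega\cap Y$ lies in finitely many hyperplanes of $E$.

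Let $\partial\Omega$ be the boundary of $\Omega$ in $E$. Stratify the semialgebraic set $\partial\Omega\setminus Y$, which has dimension at most $k-1$. Near a point of a $(k-1)$-dimensional stratum $S$, we have $\partial\Omega=S$ and $M=\Omega$. Since $\Omega$ is the closure of its interior, it occupies exactly one side of $S$. By case (β) of Lemma 9, $S$ lies in a hyperplane of $E$.

Consequently $\partial\Omega$ is covered by finitely many hyperplanes of $E$ and a closed semialgebraic set $\Sigma$ of dimension at most $k-2$. Each open cell of this hyperplane arrangement remains connected after $\Sigma$ is removed. What remains of the cell misses $\partial\Omega$, so it lies entirely inside or entirely outside $\Omega$. Hence $\Omega$ is a union of closed cells, and the induction is complete.

The same argument applies to each chart $t_k=1$. Therefore each set $\{t\in K:t_k=1,\ \|t\|_\infty\le1\}$ is a finite union of polytopes. The cones over these polytopes and their negatives cover $K\setminus\{0\}$. So $K$ is a finite union of polyhedral cones. □

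## 7. Conclusions

We have determined the range of the optimality criterion of [10] in two classes of index cones.

- For a closed convex cone in a separable Hilbert space, the criterion and strong duality hold at all Legendre solutions exactly when the cone is locally polyhedral. Every other closed convex cone admits a two-variable problem with duality gap one. In particular, the results of [10] extend to no further closed convex cone in $\mathbb R^p$.
- For locally polyhedral cones with dense span, the Legendre property is the exact condition on $\mathcal A(x^0)$ that guarantees the criterion for all remaining data.
- For symmetric closed semialgebraic cones, with multipliers taken along segments of the cone, the extension announced in [10, Remark 2] is the largest possible.

Enlarging the multipliers to tangent cones gains nothing for convex cones. We have not classified the non-convex cones for which this enlarged criterion holds.
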